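# A BLACK-BOX WEAK-TO-STRONG CONVERGENCE PRINCIPLE MUST CHANGE THE LIMIT

Claude

*Autonomous unpublished manuscript*

**Abstract**

Haugazeau's modification makes a weakly convergent Fejér-monotone method strongly convergent, but it changes the limit, even when the original method already converged in norm. We show that this is unavoidable and determine the exact price. The setting is the minimization of Lipschitz convex functions on a separable infinite-dimensional Hilbert space, started within unit distance of a solution, by black-box methods with exact first-order and proximal information. Fix a deterministic Fejér-monotone method that converges weakly to a solution. For any method, deterministic or randomized, the worst-case deviation from the Fejér limit on finite-dimensional problems and the worst-case asymptotic radius on all problems add up to at least 1. The convex combinations of the Fejér and Haugazeau iterates attain equality. We also construct a computable firmly nonexpansive operator with a computable orbit whose weak limit is not the strong limit of any computable sequence.

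**AMS subject classification.** Primary: 65J15, 47J25; secondary: 03D78, 47H09, 90C25, 90C60.

**Key words.** Alternating projections, black-box method, computability, Fejér-monotonicity, Haugazeau, proximal point algorithm, strong convergence.

## 1 Introduction

Let $\mathcal H$ be a separable infinite-dimensional real Hilbert space with scalar product $\langle\cdot\mid\cdot\rangle$. A sequence $(x_n)_{n\ge0}$ is *Fejér-monotone* with respect to a closed convex set $S$ if

$$(\forall s\in S)(\forall n\in\mathbb N)\quad \|x_{n+1}-s\|\le\|x_n-s\|. \tag{1.1}$$

Bregman's projection method [8], the proximal point algorithm, and the subgradient projection method generate such sequences, and they converge weakly to some solution $\bar x\in S$. The examples of Genel and Lindenstrauss [12], Güler [14], and Hundal [16] (see also [4]) show that strong convergence can fail for methods of this type.

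Building on the thesis of Haugazeau [15], Bauschke and Combettes [2] found a general remedy. Set $H(x,y)=\{u\mid\langle u-y\mid x-y\rangle\le0\}$ and write $Q(x,y,z)$ for the projection of $x$ onto $H(x,y)\cap H(y,z)$. Suppose that the method is driven by operators $(T_n)_{n\ge0}$ that are coherent in the sense of [2] and whose set of common fixed points is $S\ne\varnothing$. Then the sequence

$$p_0=x_0,\qquad p_{n+1}=Q(x_0,p_n,T_np_n) \tag{1.2}$$

converges strongly to the projection $P_Sx_0$. This *weak-to-strong convergence principle* improves the mode of convergence, but it also replaces $\bar x$ by another point [2, Remark 4.3].

**Example 1.1** In $\mathbb R^2$, take $S_1=\{\xi_2\le0\}$, $S_2=\{\xi_1+\xi_2\le0\}$, and $x_0=(1,1)$. Bregman's method reaches its limit $(1/2,-1/2)$ in two steps. Haugazeau's method converges to $(0,0)$.

Here the original method needed no repair. In summability theory, the first thing asked of a transformation is that it be *regular*, i.e., that it preserve the limits of sequences that already converge. This suggests two questions.

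1. Can a Fejér-monotone method be transformed into one that converges strongly to $\bar x$ itself?
2. Failing that, is there a transformation that always converges strongly and keeps the limit at least on finite-dimensional problems?

There are reasons to expect a positive answer. By Mazur's lemma, suitable convex combinations of the iterates converge strongly to $\bar x$. Moreover, $P_Sx_k\to\bar x$, and $P_Sx_k$ is the strong limit of (1.2) started at $x_k$. It would therefore be enough to let $k$ grow at the right speed.

The negative results that we know of concern specific procedures. Cesàro means, which converge weakly by Baillon's theorem [1], need not converge strongly for firmly nonexpansive operators [5] or for alternating projections [6]. Strong convergence also fails for the Douglas–Rachford algorithm [9], [10] and for FISTA [7]. None of this rules out a more elaborate procedure, which could be nonlinear, adaptive, or randomized, and could evaluate the operators far from the orbit.

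We answer both questions in the negative for all such procedures, and we compute how close one can come. Normalize the problems by $d_S(x_0)\le1$. For an arbitrary black-box method, let $\alpha$ be its worst-case distance from $\bar x$ on finite-dimensional problems, of any dimension. Let $\beta$ be the worst-case asymptotic radius of its iterates, which vanishes precisely when they always converge strongly. Our main result (Theorem 4.2) is that

$$\alpha+\beta\ge1, \tag{1.3}$$

and that $(1-\lambda)x_n+\lambda p_n$ achieves $(\alpha,\beta)=(\lambda,1-\lambda)$ for every $\lambda\in[0,1]$. Thus, in the worst case, no strongly convergent method stays closer to the Fejér limit than Haugazeau's. Furthermore, the smallest asymptotic error with which $\bar x$ can be approximated on all problems is exactly $1/2$, and it is attained by the midpoints $(x_n+p_n)/2$.

The problem that defeats a method in (1.3) depends on that method, and its data are hidden from it. Theorem 5.1 removes both features for Turing machines. It exhibits one computable iteration whose weak limit is not the strong limit of any computable sequence. By contrast, the limit of (1.2) for a computable nonexpansive operator is always such a strong limit.

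Several ingredients are borrowed. Sending an orbit along a chain of quarter circles, ever more slowly, is the idea behind [12] and [16]. Building a problem in response to the queries is the resisting oracle technique of Nemirovsky and Yudin [19]. Waiting until a procedure commits itself and then changing the data is a standard argument in limiting recursion [13] and in convergence acceleration [11]. On the computability side, Neumann [20] showed that finding some fixed point of a nonexpansive self-map of the Hilbert ball has the strength of one limit. Kreuzer [17] showed that weak cluster points of general computable sequences can encode the second Turing jump. Theorem 5.1 realizes such an encoding by a fixed point iteration.

Section 2 sets up the model and Section 3 contains two constructions. The trade-off (1.3) is established in Section 4, the computable example in Section 5, and some consequences in Section 6. We write $d_C$ and $P_C$ for the distance function and the projector of a set $C$, and $\operatorname{prox}_f$ for the proximity operator of a function $f$. The arrows $\to$ and $\rightharpoonup$ denote strong and weak convergence, "increasing" is meant in the wide sense, and $(e_l)_{l\ge0}$ is an orthonormal basis of $\mathcal H$.

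## 2 Black-box methods

A starting point $x_0\in\mathcal H$ is fixed.

**Definition 2.1** *A* problem *is a convex 1-Lipschitz function $f\colon\mathcal H\to[0,+\infty[$ whose solution set $S_f=\{x\mid f(x)=0\}$ is nonempty and satisfies $d_{S_f}(x_0)\le1$. It is* finite-dimensional *if $f=f\circ P_E$ for some finite-dimensional vector subspace $E$. The class of problems is denoted by $\mathcal F$ and that of finite-dimensional problems by $\mathcal F_0$.*

Since our aim is a lower bound, we give the methods generous access to $f$.

**Definition 2.2** *A* query *is a pair $(\varphi,\psi)$, where $\varphi\colon\mathcal H\to\,]-\infty,+\infty]$ is proper, lower semicontinuous, and strongly convex, and $\psi\colon[0,+\infty[\,\to\mathbb R$ is continuous, increasing, and convex. The* answer *for the problem $f$ consists of the unique minimizer $u$ of $\varphi+\psi\circ f$ and the germ of $f$ at $u$.*

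Taking for $\varphi$ the indicator function of $\{x\}$, one obtains $f(x)$ and $\partial f(x)$. Taking $\varphi=\|\cdot-x\|^2/2$ and $\psi(t)=\gamma t$, one obtains $\operatorname{prox}_{\gamma f}x$. With the same $\varphi$ and $\psi(t)=\max\{t-\tau,0\}^2/2$, one obtains the projection $(u,\max\{\tau,f(u)\})$ of $(x,\tau)$ onto the epigraph of $f$.

**Definition 2.3** *A* method *draws a seed $\omega$ from a probability space $(\Omega,\mathsf P)$, submits queries one at a time, and announces points $z_1,z_2,\ldots$ in $\mathcal H$, each after finitely many queries. Each decision (what to ask, when and what to announce) is a function of $\omega$ and of the answers received so far. For the problem $f$, we denote by $u_k^f$ the point in the $k$th answer, by $z_n^f$ the $n$th announced point, and by $\nu_n^f$ the number of queries preceding it. These are assumed to be random variables. The method is* deterministic *if it ignores $\omega$.*

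The decisions need not be continuous or computable, and the memory is unlimited. By inserting dummy queries, we may assume that a method asks infinitely many.

**Definition 2.4** *A* Fejér method *is a deterministic method whose announced points $(x_n^f)_{n\ge1}$, preceded by $x_0^f=x_0$, form for every $f\in\mathcal F$ a sequence that is Fejér-monotone with respect to $S_f$ and converges weakly to a point $\bar x^f\in S_f$.*

**Example 2.5** The following are Fejér methods.

(i) The proximal point algorithm $x_{n+1}=\operatorname{prox}_{\gamma_nf}x_n$ with $\inf_n\gamma_n>0$, and its relaxations [2, Cor. 6.1].

(ii) The subgradient projection method for the inequality $f\le0$, say with the subgradient of least norm [2, Cor. 6.10].

(iii) Bregman's method for the epigraph of $f$ and the hyperplane $V=\mathcal H\times\{0\}$, that is, $(x_{n+1},0)=P_VP_{\operatorname{epi}f}(x_n,0)$ [2, Cor. 6.12].

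By the same corollaries, the Haugazeau counterpart of each of them is a deterministic method $(p_n^f)$ such that $p_n^f\to P_{S_f}x_0$ for every $f\in\mathcal F$. In (iii) one keeps the first component.

We shall need three standard facts (see [3, Ch. 5]), whose short proofs we include.

**Proposition 2.6** *Let $(x_n)_{n\ge0}$ be Fejér-monotone with respect to a closed convex set $S$, suppose that $x_n\rightharpoonup\bar x\in S$, and set $r=\lim\|x_n-\bar x\|$. Then:*

(i) *$r^2+\|\bar x-P_Sx_k\|^2\le d_S(x_k)^2$ for every $k$, and $P_Sx_k\to\bar x$.*

(ii) *If $S$ contains a half-line with direction $v$, then $(\langle x_n\mid v\rangle)_{n\ge0}$ is increasing.*

(iii) *If $S+E^\perp=S$ for a finite-dimensional subspace $E$, then $(x_n)_{n\ge0}$ lies in $x_0+E$ and $x_n\to\bar x$.*

*Proof.* (i): By weak convergence, $\|x_n-P_Sx_k\|^2\to r^2+\|\bar x-P_Sx_k\|^2$ as $n\to+\infty$. By (1.1), this limit is at most $d_S(x_k)^2$. The second claim follows since $d_S(x_k)\le\|x_k-\bar x\|\to r$. (ii): Write (1.1) for the points $s+\tau v$ of the half-line, square, divide by $\tau$, and let $\tau\to+\infty$. (iii): Apply (ii) to $v$ and $-v$ for every $v\in E^\perp$. □

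In particular, a Fejér method converges strongly on every problem in $\mathcal F_0$.

## 3 Two constructions

### 3.1 A slowly turning cone

Fix an integer $M\ge1$ and put $M_l=2^lM$. For $l\ge1$ and $0\le k<M_l$, consider the pair of unit vectors

$$\big(\cos\theta\,e_l+\sin\theta\,e_{l+1},\ -\sin\theta\,e_l+\cos\theta\,e_{l+1}\big),\quad\text{where}\quad\theta=2\arctan(k/M_l). \tag{3.1}$$

List these pairs as $(w_j,t_j)_{j\ge1}$, in the lexicographic order of $(l,k)$, and set $w_0=t_0=e_1$. All these vectors are orthogonal to $e_0$ and have rational coordinates. Define the closed convex cones

$$K_j=\{x\in\mathcal H\mid\langle x\mid t_i\rangle\ge0\ \text{ for }0\le i\le j\}. \tag{3.2}$$

**Proposition 3.1** *The following hold.*

(i) *$w_j\in K_j$ for every $j$, and $w_j\rightharpoonup0$.*

(ii) *$\bigcap_{j\ge0}K_j=\mathbb Re_0$.*

(iii) *Let $y_0=\rho e_1$ with $\rho\in[0,1]$. Let $y_1,\ldots,y_J\in\mathcal H$ and $\eta_1,\ldots,\eta_J\ge0$ satisfy*

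$$\langle y_j-y_{j-1}\mid w_j\rangle\ge-\eta_j\quad\text{and}\quad\langle y_j\mid t_j\rangle\ge-\eta_j\qquad(1\le j\le J). \tag{3.3}$$

*Then $\langle y_J\mid w_J\rangle\ge\rho-2/M-2\sum_{j=1}^J\eta_j$.*

*Proof.* (i): The coordinates of $w_j$ are nonnegative, so $\langle w_j\mid t_0\rangle\ge0$. Now let $1\le i\le j$. If $i$ and $j$ have the same index $l$, with angles $\theta\le\theta'$, then $\langle w_j\mid t_i\rangle=\sin(\theta'-\theta)\ge0$. Otherwise $w_j$ is orthogonal to the only basis vector on which $t_i$ can have a negative coordinate. Hence $w_j\in K_j$. The weak convergence is clear from (3.1).

(ii): Let $x\in\bigcap_jK_j$ have coordinates $(\xi_l)$. Then $\xi_1\ge0$. For $k=M_l-1$, the angle in (3.1) lies in $[\pi/4,\pi/2[$, and $\xi_{l+1}\ge\xi_l\tan\theta$. By induction, $0\le\xi_1\le\xi_2\le\cdots$, which forces $\xi_l=0$ for all $l\ge1$. The reverse inclusion is obvious.

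(iii): We have $w_{j+1}=c_jw_j+s_jt_j$, where $(c_0,s_0)=(1,0)$ and, for $j\ge1$, $c_j$ and $s_j$ are the cosine and sine of

$$2\arctan\big((k+1)/M_l\big)-2\arctan(k/M_l)\in\,]0,2/M_l].$$

This includes the case $k+1=M_l$, in which $w_{j+1}=e_{l+1}$. Thus $c_j,s_j\in[0,1]$ and

$$\prod_{j\ge0}c_j\ge1-\sum_{j\ge0}(1-c_j)\ge1-\sum_{l\ge1}M_l\cdot\frac12\Big(\frac2{M_l}\Big)^2=1-\frac2M. \tag{3.4}$$

Set $\rho_j=\langle y_j\mid w_j\rangle$ and $\eta_0=0$. By (3.3),

$$\rho_j\ge\langle y_{j-1}\mid w_j\rangle-\eta_j\ge c_{j-1}\rho_{j-1}-\eta_{j-1}-\eta_j.$$

Since $\rho_0=\rho$, induction gives $\rho_J\ge\rho\prod_{j<J}c_j-2\sum_{j\le J}\eta_j$, and (3.4) concludes the proof. □

### 3.2 Decoys

In this subsection we fix a method and a number $\varepsilon\in\,]0,1[$. All the notions of Section 2 are invariant under translations, so we may place the origin so that $x_0=(1-\varepsilon)e_1$. Put

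$$\xi=\langle\cdot\mid e_0\rangle\quad\text{and}\quad q=1+\|\cdot\|.$$

Our goal is to let the method run on a finite-dimensional problem for as long as we please, while retaining the option of making the cone $K_j$ smaller afterwards. That option could be lost if a query hit a solution. The coordinate $\xi$ serves to prevent this.

**Definition 3.2** *A* state of level $j$ *is a triple $\sigma=(h,I,\delta)$, where $I\subset[-\varepsilon,\varepsilon]$ is a compact interval of positive length, $\delta\in\,]0,1]$, and $h\in\mathcal F_0$ satisfies $S_h=\{x\in K_j\mid\xi(x)\in I\}$. We set*

$$[\sigma]=\big\{f\in\mathcal F\ \big|\ h\le f\le\max\{h,\delta q\}\big\}. \tag{3.5}$$

We use two operations on states.

- A *shrinking* replaces $\sigma$ by $(\max\{h,\gamma\,d_{I'}\circ\xi\},I',\delta')$, where $I'\subset I$ is a compact interval of positive length and $\gamma,\delta'\in\,]0,\delta]$. The level is unchanged.
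- A *turn* replaces $\sigma$ by $(\max\{h,-\delta\langle\cdot\mid t_{j+1}\rangle\},I,\delta)$. The level becomes $j+1$.

Each operation produces a state $\sigma'$. Indeed, the new function is convex and 1-Lipschitz, depends on finitely many coordinates, and vanishes at some point $\zeta e_0$ with $|\zeta|\le\varepsilon$, for which $\|x_0-\zeta e_0\|\le1$. Since $d_{I'}\circ\xi\le q$ and $-\langle\cdot\mid t_{j+1}\rangle\le q$, we have $[\sigma']\subset[\sigma]$.

Consequently, if each state $\sigma_k=(h_k,I_k,\delta_k)$ of a sequence arises from the preceding one by finitely many operations, then

$$f=\sup_kh_k\quad\text{satisfies}\quad S_f=\bigcap_kS_{h_k}\quad\text{and}\quad f\in\bigcap_k[\sigma_k]. \tag{3.6}$$

Here $f\in\mathcal F$ because it is finite, convex, and 1-Lipschitz, and vanishes at $\zeta e_0$ for $\zeta\in\bigcap_kI_k$.

For a state $\sigma=(h,I,\delta)$ and $k\ge0$, consider the event

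$$G_k(\sigma)=\big\{\omega\ \big|\ h(u_i^h)>\delta q(u_i^h)\ \text{ for }1\le i\le k\big\}. \tag{3.7}$$

**Lemma 3.3** *On $G_k(\sigma)$, the first $k$ answers are the same for all problems in $[\sigma]$.*

*Proof.* Let $f\in[\sigma]$ and $i\le k$, and suppose that the first $i-1$ answers for $f$ and $h$ coincide. Then so do the $i$th queries, say $(\varphi,\psi)$. We have $h>\delta q$ on a neighborhood of $u_i^h$, and $f=h$ there by (3.5). Hence $u_i^h$ is a local, and therefore the global, minimizer of the convex function $\varphi+\psi\circ f$. The germs of $f$ and $h$ at this point agree as well. □

**Lemma 3.4** *For every state, every $k\ge0$, and every $\eta>0$, finitely many shrinkings lead to a state $\sigma'$ such that $\mathsf P(G_k(\sigma'))>1-\eta$.*

*Proof.* The case $k=0$ is trivial. Assume the claim for $k$, and shrink to a state $\sigma=(h,I,\delta)$ with $\mathsf P(G_k(\sigma))>1-\eta/2$. Take more than $2/\eta$ disjoint compact subintervals of $I$ of positive length. One of them, say $I'$, contains $\xi(u_{k+1}^h)$ with probability less than $\eta/2$. Thus the event

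$$A=G_k(\sigma)\cap\{\xi(u_{k+1}^h)\notin I'\}$$

has probability greater than $1-\eta$. For $m\ge1$, set

$$h_m=\max\{h,(\delta/m)\,d_{I'}\circ\xi\}\in[\sigma]\quad\text{and}\quad B_m=\{h_m(u_i^{h_m})>0\ \text{ for }1\le i\le k+1\}.$$

Fix $\omega\in A$. By Lemma 3.3, the first $k$ answers for $h_m$ are those for $h$. Hence $h_m(u_i^{h_m})>0$ for $i\le k$, and the next query $(\varphi,\psi)$ is the same for $h$ and for all the $h_m$. Write $u=u_{k+1}^h$, $v_m=u_{k+1}^{h_m}$, and $\Phi=\varphi+\psi\circ h$. By strong convexity, there is $\mu>0$ such that

$$\Phi(u)+\mu\|v_m-u\|^2\le\Phi(v_m)\le\varphi(v_m)+\psi(h_m(v_m))\le\varphi(u)+\psi(h_m(u)). \tag{3.8}$$

The right-hand side tends to $\Phi(u)$, so $v_m\to u$. Therefore, for all large $m$, we have $\xi(v_m)\notin I'$ and $h_m(v_m)>0$.

We have shown that every $\omega\in A$ lies in $B_m$ for all large $m$. By Fatou's lemma, $\mathsf P(B_m)>1-\eta$ for some $m$. As $\delta'\downarrow0$, the events $G_{k+1}(h_m,I',\delta')$ increase to $B_m$. Hence $\sigma'=(h_m,I',\delta')$ has the required property for small $\delta'$. □

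**Proposition 3.5** *For every state $\sigma$ of level $j$ there exists a problem $g\in\mathcal F_0\cap[\sigma]$, called a* decoy, *with the following properties.*

(i) *$S_g=\{x\in K_j\mid\xi(x)=\zeta\}$ for some $\zeta\in[-\varepsilon,\varepsilon]$.*

(ii) *For every $N\ge1$ and $\eta>0$, there exist an event $A$ with $\mathsf P(A)>1-\eta$ and a state $\sigma'$, obtained from $\sigma$ by finitely many shrinkings and having an interval of length at most $\eta$, such that*

$$(\forall\omega\in A)(\forall f\in[\sigma'])(\forall n\le N)\quad z_n^f=z_n^g. \tag{3.9}$$

*Proof.* Set $\sigma_0=\sigma$. For $k\ge1$, obtain $\sigma_k=(h_k,I_k,\delta_k)$ from $\sigma_{k-1}$ by shrinking the interval to length at most $2^{-k}$ and then applying Lemma 3.4, so that $\mathsf P(G_k(\sigma_k))>1-2^{-k}$. Put $g=\sup_kh_k$. If $h_0=h_0\circ P_E$, then all the $h_k$, and hence $g$, factor through the projector onto $E+\mathbb Re_0$. Thus $g\in\mathcal F_0$. By (3.6), $g$ lies in every $[\sigma_k]$ and (i) holds.

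For (ii), choose $k$ so large that $2^{-k}\le\eta/2$ and $\mathsf P(\nu_N^g>k)\le\eta/2$. Take $\sigma'=\sigma_k$ and $A=G_k(\sigma_k)\cap\{\nu_N^g\le k\}$, and apply Lemma 3.3. □

The nature of the announced objects played no role above. Proposition 3.5 therefore applies to two methods run side by side, with their queries interleaved and their outputs announced in pairs.

## 4 The trade-off principle

Throughout this section, $\mathcal M$ is a Fejér method with iterates $x_n^f$ and weak limits $\bar x^f$. We also fix a deterministic method with $p_n^f\to P_{S_f}x_0$ for every $f\in\mathcal F$, such as a Haugazeau method from Example 2.5. The asymptotic radius of a sequence is

$$\operatorname{rad}(z_n)=\inf_{c\in\mathcal H}\ \limsup_n\|z_n-c\|\in[0,+\infty]. \tag{4.1}$$

It vanishes if and only if $(z_n)$ converges strongly. Since $c$ may be restricted to a countable dense set, the asymptotic radius of a random sequence is a random variable.

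**Definition 4.1** *The* deviation *and the* defect *of a method $\mathcal A$ are, respectively,*

$$\alpha(\mathcal A)=\sup_{f\in\mathcal F_0}\mathsf E\,\liminf_n\|z_n^f-\bar x^f\|\quad\text{and}\quad\beta(\mathcal A)=\sup_{f\in\mathcal F}\mathsf E\,\operatorname{rad}(z_n^f). \tag{4.2}$$

The deviation is deliberately lenient. It involves only finite-dimensional problems, and only a subsequence has to approach $\bar x^f$.

**Theorem 4.2** *The following hold.*

(i) *For every method $\mathcal A$ and every $\kappa>0$, there is a problem $f\in\mathcal F$ with exactly one solution such that*

$$\mathsf E\,\min\{1,\operatorname{rad}(z_n^f)\}\ge1-\alpha(\mathcal A)-\kappa. \tag{4.3}$$

*In particular, $\alpha(\mathcal A)+\beta(\mathcal A)\ge1$.*

(ii) *For $\lambda\in[0,1]$, the method $\mathcal A_\lambda$ that announces $(1-\lambda)x_n^f+\lambda p_n^f$ satisfies $\alpha(\mathcal A_\lambda)=\lambda$ and $\beta(\mathcal A_\lambda)=1-\lambda$.*

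*Proof.* (i): Write $\alpha=\alpha(\mathcal A)$, which we may assume to be finite. Take $\varepsilon\in\,]0,1[$ with $6\varepsilon\le\kappa$, an integer $M\ge2/\varepsilon$, and $\eta_j=2^{-j}\varepsilon$ for $j\ge1$. We apply Section 3 to $\mathcal M$ and $\mathcal A$ run side by side, with $x_0=(1-\varepsilon)e_1$.

*Construction.* Start from the state $\sigma_0$ of level 0 given by

$$I_0=[-\varepsilon,\varepsilon],\qquad h_0=\max\{d_{I_0}\circ\xi,-\langle\cdot\mid t_0\rangle\},\qquad\delta_0=1,$$

and set $N_0=0$ and $y_0=x_0$. Let $j\ge1$ and suppose that $\sigma_{j-1}$ and $N_{j-1}$ have been defined. Apply a turn to $\sigma_{j-1}$, let $g_j$ be a decoy for the resulting state of level $j$, and write $\bar x_j=\bar x^{g_j}$. Choose $N_j>N_{j-1}$ so large that

$$y_j=x_{N_j}^{g_j}\quad\text{and}\quad R_j=\min\Big\{1,\ \min_{j\le n\le N_j}\|z_n^{g_j}-\bar x_j\|\Big\}$$

satisfy

$$\langle y_j\mid t_j\rangle\ge-\eta_j\quad\text{and}\quad\mathsf E\,R_j\le\alpha+\varepsilon. \tag{4.4}$$

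The first inequality holds for all large $N_j$ because $x_n^{g_j}\rightharpoonup\bar x_j\in K_j$. So does the second, by bounded convergence, because $g_j\in\mathcal F_0$ and $\inf_{n\ge j}\|z_n^{g_j}-\bar x_j\|\le\liminf_n\|z_n^{g_j}-\bar x_j\|$.

Now let $\sigma_j=(h_j,I_j,\delta_j)$ and $A_j$ be the state and the event furnished by Proposition 3.5(ii) for $N=N_j$ and $\eta=\eta_j$. This completes the recursion. Set

$$f=\sup_jh_j\quad\text{and}\quad A=\bigcap_{j\ge1}A_j.$$

Then $\mathsf P(A)\ge1-\varepsilon$. The intervals $I_j$ shrink to a point $\zeta$, so (3.6) and Proposition 3.1(ii) give $S_f=\{\zeta e_0\}$. Since $f\in[\sigma_j]$ for every $j$,

$$(\forall\omega\in A)(\forall j\ge1)(\forall n\le N_j)\quad z_n^f=z_n^{g_j}. \tag{4.5}$$

*The limits of the decoys.* We claim that $x_{N_{j-1}}^{g_j}=y_{j-1}$. This is clear for $j=1$. For $j\ge2$ it follows from (3.9), because $g_j\in[\sigma_{j-1}]$, $A_{j-1}\ne\varnothing$, and $\mathcal M$ is deterministic. By Propositions 3.1(i) and 3.5(i), $S_{g_j}$ contains a half-line with direction $w_j$. Hence Proposition 2.6(ii) yields

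$$\langle y_{j-1}\mid w_j\rangle\le\langle y_j\mid w_j\rangle\le\langle\bar x_j\mid w_j\rangle. \tag{4.6}$$

In view of (4.4) and (4.6), Proposition 3.1(iii) applies with $\rho=1-\varepsilon$, and we obtain

$$(\forall j\ge1)\quad\langle\bar x_j\mid w_j\rangle\ge1-4\varepsilon. \tag{4.7}$$

*The behavior of $\mathcal A$ on $f$.* Put $R=\liminf_jR_j$ and fix $\omega\in A$ such that $R<1$. Take a subsequence of indices $j$ along which $R_j<1$ and $R_j\to R$. For these $j$, (4.5) provides $n_j\ge j$ with $\|z_{n_j}^f-\bar x_j\|=R_j$. For every $c\in\mathcal H$, (4.7) gives

$$\|z_{n_j}^f-c\|\ge\langle z_{n_j}^f-c\mid w_j\rangle\ge1-4\varepsilon-R_j-\langle c\mid w_j\rangle. \tag{4.8}$$

Since $w_j\rightharpoonup0$, it follows that $\operatorname{rad}(z_n^f)\ge1-4\varepsilon-R$. Therefore

$$\min\{1,\operatorname{rad}(z_n^f)\}\ge1_A-4\varepsilon-R$$

on all of $\Omega$, the right-hand side being negative when $R=1$ or $\omega\notin A$. By Fatou's lemma and (4.4), $\mathsf E\,R\le\alpha+\varepsilon$. Taking expectations, we obtain the lower bound $1-\alpha-6\varepsilon$, and (4.3) follows.

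(ii): Let $f\in\mathcal F$, set $p=P_{S_f}x_0$, and drop the superscripts. By (1.1), $\|x_n-p\|\le1$, whence $\limsup\|z_n-p\|\le1-\lambda$. Thus $\beta(\mathcal A_\lambda)\le1-\lambda$. If $f\in\mathcal F_0$, Proposition 2.6(iii) and (i) give $\|z_n-\bar x\|\to\lambda\|p-\bar x\|\le\lambda$. Thus $\alpha(\mathcal A_\lambda)\le\lambda$. By (i), both bounds are equalities. □

The questions raised in the Introduction can now be answered.

**Corollary 4.3** *Let $\mathcal A$ be a method.*

(i) *(No regular principle) Suppose that, for every $f\in\mathcal F_0$, $\bar x^f$ is almost surely a strong cluster point of $(z_n^f)$. Then, for every $\kappa>0$, there is a problem with exactly one solution on which $\mathcal A$ converges strongly with probability at most $\kappa$.*

(ii) *(Optimality of Haugazeau's limit) Suppose that, for every $f\in\mathcal F$, $(z_n^f)$ almost surely converges strongly to some $z^f$. Then*

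$$\sup_{f\in\mathcal F_0}\mathsf E\,\|z^f-\bar x^f\|\ge1=\sup_{f\in\mathcal F}\|P_{S_f}x_0-\bar x^f\|. \tag{4.9}$$

(iii) *(Best approximation of the Fejér limit) We have*

$$\sup_{f\in\mathcal F}\mathsf E\,\limsup_n\|z_n^f-\bar x^f\|\ge\frac12, \tag{4.10}$$

*with equality for $\mathcal A_{1/2}$.*

*Proof.* (i): Here $\alpha(\mathcal A)=0$, and the left-hand side of (4.3) is at most $\mathsf P(\operatorname{rad}(z_n^f)>0)$.

(ii): Here $\beta(\mathcal A)=0$, so $\alpha(\mathcal A)\ge1$. The equality follows from Proposition 2.6(i) and $\alpha(\mathcal A_1)=1$.

(iii): The supremum dominates both $\alpha(\mathcal A)$ and $\beta(\mathcal A)$, which gives (4.10). For $\mathcal A_{1/2}$, with $p=P_{S_f}x_0$, we have $2(z_n-\bar x)=(x_n-\bar x)+(p_n-\bar x)$. Since $x_n\rightharpoonup\bar x$ and $p_n\to p$, Proposition 2.6(i) yields

$$4\|z_n-\bar x\|^2\to r^2+\|p-\bar x\|^2\le1.\qquad\square$$

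**Remark 4.4** The dimensions of the problems in $\mathcal F_0$ must be allowed to be unbounded. Indeed, fix $D\in\mathbb N$. Announce $x_n$ as long as $x_1-x_0,\ldots,x_n-x_0$ span a space of dimension at most $D$, and announce $p_n$ once this fails. The resulting method always converges strongly to a solution. By Proposition 2.6(iii), it coincides with $\mathcal M$ whenever $f=f\circ P_E$ with $\dim E\le D$.

**Remark 4.5** Corollary 4.3(ii) covers in particular randomized Haugazeau schemes such as those of [18], whenever they access $f$ as in Definition 2.3 and converge almost surely on $\mathcal F$.

## 5 A single computable problem

We now show that the Fejér limit can remain out of reach when the operator is fully known and the procedure may be tailored to it.

Call a vector in $\ell^2$ *rational* if it is finitely supported and has rational coordinates. A sequence $(z_n)$ is *computable* if a Turing machine, given $n$ and $m$, returns a rational vector within $2^{-m}$ of $z_n$. A point is computable if the corresponding constant sequence is. A nonexpansive operator $T$ is computable if a Turing machine, given $m$ and a rational vector $x$, returns a rational vector within $2^{-m}$ of $Tx$.

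Let $(W_i)_{i\ge0}$ be the standard list of the computably enumerable subsets of $\mathbb N$, and let $W_{i,m}$ be the finite part of $W_i$ enumerated in $m$ steps. We use the following consequence of the $\Sigma_2^0$-completeness of $\{i\mid W_i\text{ is finite}\}$ and of the limit lemma [21, Chs. III and IV]:

$$\text{no computable }a\colon\mathbb N^2\to\{0,1\}\text{ satisfies}\quad\lim_na(i,n)=\begin{cases}1&\text{if }W_i\text{ is finite}\\0&\text{otherwise}\end{cases}\quad\text{for all }i. \tag{5.1}$$

**Theorem 5.1** *There exist a computable firmly nonexpansive operator $T\colon\ell^2\to\ell^2$ with $T0=0$ and a computable point $x_0$ such that the weak limit of $(T^nx_0)_{n\ge0}$ is not the strong limit of any computable sequence.*

*Proof.* Recall that the orbits of a firmly nonexpansive operator with a fixed point are Fejér-monotone with respect to its fixed point set and converge weakly to a point of that set [2, Cor. 6.6(i)]. We use Section 3.1 in the space $\mathcal G=\{e_0\}^\perp$, with $M=8$ and $\eta_j=2^{-j-3}$ for $j\ge1$. Thus $2/M+2\sum_j\eta_j=1/2$.

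*One block.* Fix $i$ and let $J\in\mathbb N\cup\{+\infty\}$ be the cardinality of $W_i$. For every integer $j$ with $1\le j\le J$, let $\tau_j$ be the least $m$ such that $W_{i,m}$ has at least $j$ elements. We define rational weights $\gamma_j>0$, integers $N_j$, and operators

$$U_j\colon\mathcal G\to\mathcal G\colon x\mapsto x+\sum_{k=0}^j\gamma_k\max\{0,-\langle x\mid t_k\rangle\}\,t_k \tag{5.2}$$

by setting $\gamma_0=1/2$, $N_0=0$, and

$$\gamma_j=\frac{2^{-\tau_j}\eta_j}{1+N_{j-1}},\qquad N_j=\min\big\{n>N_{j-1}\ \big|\ \langle U_j^ne_1\mid t_j\rangle\ge-\eta_j\big\}. \tag{5.3}$$

The weights add up to less than 1. Hence $U_j$ is a convex combination of the identity and of the projectors onto the half-spaces $\{\langle\cdot\mid t_k\rangle\ge0\}$, and it is firmly nonexpansive. The identity

$$\langle x-U_jx\mid x\rangle=\sum_{k=0}^j\gamma_k\max\{0,-\langle x\mid t_k\rangle\}^2$$

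shows that its fixed point set is $K_j\cap\mathcal G$. Thus $(U_j^ne_1)_{n\ge0}$ converges weakly to a point of $K_j$, and $N_j$ is well defined. It can be computed in exact rational arithmetic.

Set $T_i=U_J$, with an infinite sum in (5.2) when $J=+\infty$; the above remarks on $U_j$ apply to it as well. Let $v_i$ be the weak limit of $(T_i^ne_1)_{n\ge0}$. We claim that

$$\|v_i\|\ge1/2\ \text{ if }W_i\text{ is finite},\qquad v_i=0\ \text{ otherwise}. \tag{5.4}$$

If $J=+\infty$, then 0 is the only fixed point of $T_i$ by Proposition 3.1(ii), so $v_i=0$. Suppose that $J<+\infty$ and put $y_j=U_j^{N_j}e_1$ for $0\le j\le J$. The operators $U_j$ are nonexpansive, fix 0, and satisfy $\|U_jx-U_{j-1}x\|\le\gamma_j\|x\|$. Hence $\|U_j^ne_1-U_{j-1}^ne_1\|\le n\gamma_j$ for every $n$. Together with Proposition 2.6(ii), this gives

$$\langle y_j\mid w_j\rangle\ge\langle U_j^{N_{j-1}}e_1\mid w_j\rangle\ge\langle y_{j-1}\mid w_j\rangle-N_{j-1}\gamma_j\ge\langle y_{j-1}\mid w_j\rangle-\eta_j.$$

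In view of (5.3), condition (3.3) holds. Propositions 2.6(ii) and 3.1(iii) now yield $\langle v_i\mid w_J\rangle\ge\langle y_J\mid w_J\rangle\ge1/2$, which proves (5.4).

The operator $T_i$ is computable, uniformly in $i$. Indeed, given $m$, let $j$ be the cardinality of $W_{i,m}$ and compute $U_j$ from (5.3). Every omitted index $k$ has $\tau_k>m$, so $\|T_ix-U_jx\|\le2^{-m}\|x\|$.

*All blocks.* Identify $\ell^2$ with the Hilbert direct sum of countably many copies of $\mathcal G$ by a computable enumeration of the basis. Let $T$ act as $T_i$ on the $i$th copy, and let $x_0=(2^{-i}e_1)_{i\ge0}$. Since $T_i0=0$ for every $i$, the operator $T$ is well defined, firmly nonexpansive, and computable. Each $T_i$ is positively homogeneous, so

$$T^nx_0\rightharpoonup\bar x=(2^{-i}v_i)_{i\ge0}.$$

Suppose that a computable sequence $(z_n)$ converges strongly to $\bar x$. Compute a rational vector $z_n'$ within $2^{-n}$ of $z_n$. Set $a(i,n)=1$ if the $i$th block of $z_n'$ has norm greater than $2^{-i-2}$, and $a(i,n)=0$ otherwise. Then $a$ is computable, and the norm of that block tends to $2^{-i}\|v_i\|$. By (5.4), this contradicts (5.1). □

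**Remark 5.2** By (5.2), $T=\operatorname{Id}-\nabla\Phi$, where $\Phi$ is a weighted sum of squared distances to half-spaces. The iteration in Theorem 5.1 is therefore gradient descent, with unit step, for a convex function with a 1-Lipschitz gradient.

**Remark 5.3** Let $T$ be computable and firmly nonexpansive with fixed point set $S\ne\varnothing$, let $x_0$ be computable, and put $x_k=T^kx_0$. The Halpern iterates

$$z_{k,0}=x_k,\qquad z_{k,n+1}=\frac{x_k+(n+1)Tz_{k,n}}{n+2}$$

are computable, and $z_{k,n}\to P_Sx_k$ as $n\to+\infty$ [22]. Thus Haugazeau's point $P_Sx_0$ is one strong limit away from computable data. By Proposition 2.6(i), the Fejér limit is $\lim_k\lim_nz_{k,n}$. Theorem 5.1 shows that these two limits cannot in general be replaced by one.

## 6 Applications

### 6.1 Summation methods

The first consequence extends the negative results of [5] and [6] from Cesàro means to all regular triangular summation matrices, and to nonlinear rules as well.

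**Corollary 6.1** *Let $\Psi_n\colon\mathcal H^{n+1}\to\mathcal H$ $(n\ge1)$ be arbitrary maps such that $\Psi_n(y_0,\ldots,y_n)\to y$ whenever $(y_n)_{n\ge0}$ lies in a finite-dimensional subspace and converges to $y$. Then, for every Fejér method, there is a problem $f$ with exactly one solution such that $(\Psi_n(x_0^f,\ldots,x_n^f))_{n\ge1}$ does not converge strongly.*

*Proof.* Announcing $\Psi_n(x_0^f,\ldots,x_n^f)$ is a deterministic method. By Proposition 2.6(iii), it satisfies the hypothesis of Corollary 4.3(i). □

In particular, the convex combinations promised by Mazur's lemma cannot be selected by any rule that sees only the past iterates and works for all proximal point orbits.

### 6.2 Dependence on the starting point

The weak limit of the proximal point algorithm is the same from $x$ and from $\operatorname{prox}_fx$. Haugazeau's limit does not have this invariance, and the loss is not specific to his construction.

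**Corollary 6.2** *Suppose that a deterministic method is attached to each starting point $x\in\mathcal H$. Suppose further that, for every convex 1-Lipschitz $f\ge0$ with $S_f\ne\varnothing$, it converges strongly to a point $L_fx$ such that $\|L_fx-s\|\le\|x-s\|$ for all $s\in S_f$. Then $L_f\circ\operatorname{prox}_f\ne L_f$ for some $f\in\mathcal F_0$.*

*Proof.* Suppose not. Let $f\in\mathcal F_0$, and let $(x_n)$ be the orbit of $x_0$ under $\operatorname{prox}_f$, with limit $\bar x^f$. Then

$$\|L_fx_0-\bar x^f\|=\|L_fx_n-\bar x^f\|\le\|x_n-\bar x^f\|\to0.$$

Hence $L_fx_0=\bar x^f$ for every $f\in\mathcal F_0$, which contradicts Corollary 4.3(ii). □

### 6.3 Bregman's and Haugazeau's methods

We return to the two methods of Example 1.1. In $\mathcal H\times\mathbb R$, let $V=\mathcal H\times\{0\}$ and start from $(x_0,0)$. Call a closed convex set $C$ *admissible* if $C\cap V$ meets the closed unit ball centered at $(x_0,0)$. Call it *cylindrical* if $C+(E^\perp\times\{0\})=C$ for some finite-dimensional subspace $E$ of $\mathcal H$. For admissible $C$, let $b(C)$ be the weak limit of Bregman's iterates $(P_VP_C)^n(x_0,0)$.

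**Corollary 6.3** *Consider a deterministic algorithm that accesses $C$ only through evaluations of $P_C$, finitely many per iteration and at arbitrary points.*

(i) *If it converges strongly to $b(C)$ for every admissible cylindrical $C$, then it fails to converge strongly for some admissible $C$ that meets $V$ in exactly one point.*

(ii) *If it converges strongly for every admissible $C$, then, for every $\kappa>0$, its limit is at distance at least $1-\kappa$ from $b(C)$ for some admissible cylindrical $C$. The limit of Haugazeau's method is within distance 1 of $b(C)$ for every admissible $C$.*

*Proof.* For $f\in\mathcal F$, the set $C=\operatorname{epi}f$ is admissible and $C\cap V=S_f\times\{0\}$. It is cylindrical if $f\in\mathcal F_0$. An evaluation of $P_C$ is a query in the sense of Definition 2.2, so the first components of the iterates define a method. Now apply Corollary 4.3(i) and (ii) to the Fejér method of Example 2.5(iii). The last assertion follows from Proposition 2.6(i), since Haugazeau's limit is the projection of $(x_0,0)$ onto $C\cap V$. □
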